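# Learning Noisy-OR Distributions without Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning the output distribution of a two-layer noisy-OR network with $m$ hidden causes and $n$ outputs. Known algorithms recover the network itself, so they need assumptions that make it identifiable. They also either restrict its graph or take time exponential in its fan-in.

We give an algorithm that makes no assumption on the graph, the fan-in, the out-degrees or the separation between causes. Suppose the weights are multiples of $1/\ell$ and the priors satisfy $p_j\le 1/3$ and $\sum_j p_j^2\le\tau$. The algorithm outputs a generator within total variation distance $\epsilon$ of the target in time $\exp(\mathrm{poly}(\ell,\tau,\log(nm/\epsilon)))$. This is quasi-polynomial even when $\sqrt m$ causes are active in a typical sample. We complement it with a lower bound of $2^{\ell^{\Omega(1)}}$ for statistical query algorithms. In particular, noisy-OR networks with unrestricted weights are exponentially hard in that model.

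The algorithm views $-\ln\Pr[X_S=0]$ as a linear combination of monotone disjunctions. It finds the coefficients by a procedure resembling the monotone search that Feldman and Kothari used to learn coverage functions.

## 1 Introduction

We consider distributions on $\{0,1\}^n$ generated by *noisy-OR networks*. A network has $m$ independent hidden *causes*. Cause $j$ is active ($h_j=1$) with *prior* $p_j$ and has a vector of *failure probabilities* $\theta_j\in[0,1]^n$. Given $h$, the outputs $X_1,\dots,X_n$ are independent and
$$\Pr[X_i=0\mid h]=\prod_j\theta_{ji}^{h_j}.\tag{1}$$
Cause $j$ is a parent of output $i$ if $\theta_{ji}<1$. A cause is *deterministic* if $\theta_j\in\{0,1\}^n$, and *noisy* otherwise. A leak is a deterministic cause with one child. The standard example is the QMR-DT network of diseases and symptoms.

Learning such distributions from samples of $X$ goes back to the paper of Kearns et al. (1994) that introduced PAC learning of distributions. They learn depth-one OR circuits of fan-in $k$ over uniform inputs in time $k^{O(k)}\mathrm{poly}(n)$. Kearns and Mansour (1998) treat noisy-OR networks with identical priors and finitely many weight values. Their running time is exponential in the fan-in. They also require that different networks give different distributions, and they show that this can fail with three weight values. Halpern and Sontag (2013) point to both limitations as obstacles to learning networks like QMR-DT. Later algorithms avoid the exponential time by restricting the graph or assuming that it is random.

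This line of work leaves open whether the *distribution* can be learned when the fan-in is unbounded and the network is not identifiable. That is the problem we address.

### 1.1 Our Results

A network has *resolution* $\ell$ if its failure probabilities lie in a known set $A\supseteq\{0,1\}$ whose elements are pairwise at least $1/\ell$ apart. The multiples of $1/\ell$, considered by Kearns and Mansour, are an example.

Throughout, noisy causes have priors at most $1/3$, and $\tau$ is a known upper bound on $\sum p_j^2$, where the sum is over the noisy causes. This sum is the expected number of noisy causes shared by two independent samples. Deterministic causes may have arbitrary priors.

#### 1.1.1 Unrestricted weights

We first show that some restriction on the weights is needed, at least for statistical query (SQ) algorithms.

**Theorem 1.1.** *For infinitely many $N$ there is a family of noisy-OR networks with $n,m,\ell\le N$ and $\tau\le1$ such that every SQ algorithm that learns the family to error $1/20$ makes $2^{N^{\Omega(1)}}$ queries or uses tolerance $2^{-N^{\Omega(1)}}$.*

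#### 1.1.2 Networks with few weight values

Our main result is the following.

**Theorem 1.2.** *There is an algorithm that, given samples from any noisy-OR network of resolution $\ell$, with probability at least $2/3$ outputs a generator within total variation distance $\epsilon$ of its distribution. The algorithm and the generator run in time $\exp(\mathrm{poly}(\ell,\tau,\log(nm/\epsilon)))$.*

The algorithm uses only statistical queries, so by Theorem 1.1 its exponential dependence on $\ell$ is unavoidable in that model. For constant $\ell$ the time is quasi-polynomial whenever $p_j=O(1/\sqrt m)$. For comparison, Arora et al. (2017) describe QMR-DT as having a few weight values and priors of order $1/m$.

Our starting point is the function $c(S)=-\ln\Pr[X_S=0]$. Write it as $\sum_{Y\ne\emptyset}\Lambda(Y)\,\mathsf{OR}_Y(S)$, where $\mathsf{OR}_Y(S)=1$ if $Y\cap S\neq\emptyset$ and $0$ otherwise. If all causes are deterministic, the coefficients are non-negative and $c$ is a coverage function. Noisy causes contribute exponentially many coefficients, some of them negative. We recover all of them, with no restriction on $\tau$.

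**Theorem 1.3.** *For any network of resolution $\ell$ with $\Pr[X_i=0]\ge\xi/n$ for all $i$, the coefficients $\Lambda$ can be learned, in a succinct form, to total error $\sum_Y|\tilde\Lambda(Y)-\Lambda(Y)|\le\xi$ in time $\exp(\mathrm{poly}(\ell,\log(nm/\xi)))$.*

In particular, we obtain $\Pr[X_S=0]$ within a factor $e^{\xi}$ for every $S$, even when it is exponentially small.

The proof uses the same representation by disjunctions as Feldman and Kothari (2014), and has a parallel in their key observation. The magnitude of a non-constant Fourier coefficient of a coverage function is a sum of non-negative terms, and this sum can only decrease as the index set grows. One can therefore grow index sets a variable at a time and discard everything above a small coefficient.

We work with *shifted* monomials $\prod_{i\in T}(z_i-u_i)$ in the failure probabilities. The associated non-negative weight is also monotone, and suitable shifts make it negligible at polylogarithmic depth. The weight is not observable, but we show that a branch can be safely discarded on the basis of observable quantities.

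The second step turns the signed coefficients into a generator. They describe the target as the union of the points of a *signed* Poisson process. We average out the signs along a Markov chain that preserves the union. The analysis does not need this chain to mix.

#### 1.1.3 OR circuits and Poisson causes

Our algorithms also allow *Poisson causes*, for which $h_j$ in (1) is a Poisson variable with an arbitrary mean $\lambda_j$. Such a cause is the limit of many rare causes with the same weights, and it does not count toward $\tau$. If all causes are deterministic or Poisson, then $c$ is a coverage function and we get sharper bounds.

**Theorem 1.4.** *Networks whose causes are all deterministic or Poisson, with failure probabilities in a known finite set $A$, can be learned with a generator in time $(nm|A|/\epsilon)^{O(|A|\log m)}$. For $A=\{0,\frac12,1\}$ and $m\le2^{\sqrt n}$, SQ algorithms with error $1/20$ need $n^{\Omega(\log m)}$ queries or tolerance $n^{-\Omega(\log m)}$.*

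The upper bound covers OR circuits of unbounded fan-in over arbitrary product distributions.

### 1.2 Related Work

Halpern and Sontag (2013) learn the parameters for a family of known graphs. Jernite et al. (2013) also learn the graph, provided it is quartet-learnable. Arora et al. (2017) use tensor decomposition for random weight matrices with a common prior. Their error does not vanish with the sample size, and for constant edge density it is $\tilde O(\sqrt\tau)$. These algorithms run in polynomial time and return parameters, but they do not apply to worst-case networks. Identifiability is studied by Nguyen and Zheng (2011), Gu (2025), and Lee and Gu (2025). For OR circuits over *uniform* inputs the fan-in is effectively logarithmic, and the algorithm of Kearns et al. (1994) is faster than ours.

A network is a mixture of $2^m$ product distributions. Even for $\tau\le1$, about $2^{\sqrt m}$ or more of them can be relevant. So the mixture algorithms of Feldman, O'Donnell and Servedio (2008) and Chen and Moitra (2019) do not give useful bounds here.

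Several of our ingredients are known.

- The product formula for $\Pr[X_S=0]$ is from Heckerman (1990), and Arora et al. (2017) expand its logarithm.
- The link between coverage functions and Poisson unions is classical (Matheron, 1975), as is the role of $\sum p_j^2$ in Poisson approximation (Le Cam, 1960).
- Chen and Moitra (2019) eliminate mixture components by shifting variables. Our plurality rule is in the spirit of Wigderson and Yehudayoff (2012).
- Viewing a Gibbs sampler as a product of projections is standard (Liu, Wong and Kong, 1994). Liu et al. (2024) derive other guarantees from chains that have not mixed.

## 2 Preliminaries

We identify a point of $\{0,1\}^n$ with its set of ones, and we assume $n,m\ge2$. For $z\in[0,1]^n$ we write $z^S=\prod_{i\in S}z_i$. Products and integer powers of vectors are taken coordinatewise. Arithmetic operations on reals have unit cost.

### 2.1 Learning Models

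A *generator* is a randomized algorithm with no input that outputs a point of $\{0,1\}^n$. Following Kearns et al. (1994), an algorithm *learns $P$ to error $\epsilon$* if, with probability at least $2/3$, it outputs a generator whose distribution is within total variation distance $\epsilon$ of $P$.

An SQ algorithm (Kearns, 1998) does not see samples. It asks for $\mathbf E_P[q]$, for functions $q:\{0,1\}^n\to[-1,1]$ of its choice, and each answer is correct up to a given tolerance.

### 2.2 Signed Measures and Disjunctions

For a signed measure $F$ on a countable set, $\|F\|$ is its $\ell_1$ norm. We write $|F|$, $F_+$ and $F_-$ for its absolute value and its positive and negative parts, and $\wedge$ for the pointwise minimum.

For measures on subsets of $[n]$, let $F*F'$ be the image of $F\times F'$ under union. Then $\|F*F'\|\le\|F\|\|F'\|$, and the unit is the point mass $\delta$ at $\emptyset$. The transform
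$$\check F(S)=\sum_{Y:\,Y\cap S=\emptyset}F(Y)$$
turns $*$ into pointwise multiplication. It is injective by inclusion–exclusion.

Let $Q_z$ be the product distribution that omits each element $i$ with probability $z_i$. Then $\check Q_z(S)=z^S$, $Q_z*Q_{z'}=Q_{zz'}$ and $Q_{\mathbf 1}=\delta$.

Fix $\xi\le1/100$. We begin by estimating each $\Pr[X_i=0]$ within $\xi/n$ and removing the outputs whose estimate is below $2\xi/n$. The generator sets these outputs to $1$, which costs at most $3\xi$ in total variation. For the remaining outputs, Harris's inequality gives
$$\Pr[X_S=0]\ge(\xi/n)^{|S|},\tag{2}$$
since the right side of (1) is decreasing in $h$.

A deterministic cause with prior $1$ has no remaining children. One with prior $p<1$ has the same effect as a Poisson cause with mean $-\ln(1-p)$. So from now on each cause is either Poisson ($j\in\mathcal P$) or Bernoulli ($j\in\mathcal B$). The Bernoulli causes have odds $o_j=p_j/(1-p_j)\le1/2$, and $\sum_{j\in\mathcal B}o_j^2\le 9\tau/4$. Define
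$$\Lambda=\sum_{j\in\mathcal P}\lambda_j(Q_{\theta_j}-\delta)+\sum_{j\in\mathcal B}\sum_{r\ge1}\frac{(-1)^{r-1}o_j^r}{r}\,(Q_{\theta_j^r}-\delta).\tag{3}$$

**Lemma 2.1.** *Let $P$ be the distribution of $X$. Then $\check\Lambda=-c$, $P=\exp(\Lambda)$ under $*$, and $c(S)=\sum_{Y\neq\emptyset}\Lambda(Y)\mathsf{OR}_Y(S)$.*

*Proof.* By (1), $\check P(S)=\prod_j\mathbf E[(\theta_j^S)^{h_j}]$. The $j$th factor is $\exp(\lambda_j(\theta_j^S-1))$ or $(1+o_j\theta_j^S)/(1+o_j)$. Taking logarithms gives the first claim, and injectivity of the transform gives the second. The third follows because $\Lambda$ has total mass zero. ∎

## 3 Learning the Coefficients

### 3.1 Structural Results

Write (3) as $\Lambda=\sum_k a_kQ_{z_k}$, with one term for each Poisson cause, one for each pair $(j,r)$, and one for $\delta$. The series converges absolutely.

Fix a finite set $U\subseteq[0,1]$ of *shifts*. A *path* is a sequence $\pi=((i_1,u_1),\dots,(i_t,u_t))$ with $i_1<\dots<i_t$ and all $u_s\in U$. The last index of the empty path is taken to be $0$. Let $g_\pi(z)=\prod_s(z_{i_s}-u_s)$, and define
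$$b(\pi)=\sum_ka_kg_\pi(z_k),\qquad w(\pi)=\sum_k|a_kg_\pi(z_k)|,\qquad \Lambda_\pi=\sum_ka_kg_\pi(z_k)\,Q_{z_k}^{>i_t}.$$
Here $Q_z^{>i}$ is the marginal of $Q_z$ on the coordinates after $i$.

The number $b(\pi)$ is observable. Indeed, $\sum_ka_kz_k^S=-c(S)$. Expanding $g_\pi$ therefore expresses $b(\pi)$ as a combination of $2^t$ values $c(S)$ with $|S|\le t$, with coefficients in $[-1,1]$.

Since $|z_i-u|\le1$, we have the following monotonicity property.

**Lemma 3.1.** *If $\pi'$ extends $\pi$, then $|b(\pi')|\le w(\pi')\le w(\pi)$. Also $\|\Lambda_\pi\|\le w(\pi)$.*

If all causes are Poisson and all shifts equal $1$, a path with index set $T\neq\emptyset$ has $w(\pi)=\sum_{Y\supseteq T}\Lambda(Y)$. Up to the factors $2^{-|Y|}$, this is the sum in the monotonicity lemma of Feldman and Kothari. That sum need not be small for any short $T$, which is why we allow other shifts.

A *strategy* is a rule that, given a path and a next index $i$, chooses the shift for $i$.

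**Lemma 3.2.** *There are a set $U$ and an integer $d$, both computable from $A,\ell,n,m,\xi$, with the following property. Let $\eta=\xi(2n)^{-2d}/5$. For every path $\pi$ there is a strategy such that every $d$-step extension $\pi'$ of $\pi$ that follows it has $w(\pi')\le\eta$.*

*Moreover, $|U|,d\le\mathrm{poly}(\ell,\log(nm/\xi))$. If $\mathcal B=\emptyset$, one can take $U=A$ and $d=\lceil|A|\ln(m+2)\rceil$.*

*Proof.* Consider any $M$ vectors in $U^n$. Call a vector *matched* once some chosen shift equals its entry at the corresponding index. The *plurality rule* chooses the most common entry among the unmatched vectors. Each step matches at least a $1/|U|$ fraction of them, so all are matched after $\lceil|U|\ln(M+1)\rceil$ steps. For vectors in $\{0,1\}^n$, $\lceil\log_2(M+1)\rceil$ steps suffice. A matched vector $z$ has $g_{\pi'}(z)=0$. If $\mathcal B=\emptyset$, there are at most $m+1$ vectors $z_k$, all in $A^n$, and the claim follows.

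In general, set
$$q=\lceil\log_2(m+1)\rceil,\qquad L=\big\lceil\ell\big(2(q+1)\ln(2n)+\ln(5m/\xi)\big)\big\rceil,$$
$$U=\{u^r:u\in A,\ 1\le r\le L\},\qquad d_0=\lceil|U|\ln(mL+2)\rceil,\qquad d=(q+1)d_0.$$
In the first $d_0$ steps, use the plurality rule to match every $z_k$ other than the vectors $\theta_j^r$ with $r>L$.

The remaining terms have $\sum|a_k|\le m$. Every entry of $\theta_j$ is either $1$ or at most $1-1/\ell$. So for $r>L$, the vector $\theta_j^r$ is within $e^{-L/\ell}$, in every coordinate, of a vector $\bar\theta_j\in\{0,1\}^n$ that does not depend on $r$.

Divide the remaining steps into $d_0$ batches of $q$ steps. In each batch, run the plurality rule afresh on the vectors $\bar\theta_j$. Each batch multiplies every remaining term by a number of magnitude at most $e^{-L/\ell}$. Hence $w(\pi')\le me^{-Ld_0/\ell}\le\eta$. ∎

Every strategy, good or not, gives an exact expansion.

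**Lemma 3.3.** *Fix a path $\pi$ and a strategy. Then*
$$\Lambda_\pi=\sum_{\pi'}b(\pi')\,\Phi_{\pi'}+\sum_{\pi''}\Phi_{\pi''}\otimes\Lambda_{\pi''}.\tag{4}$$
*Here $\pi'$ and $\pi''$ range over the extensions of $\pi$ that follow the strategy, for fewer than $d$ steps and exactly $d$ steps respectively. Each $\Phi$ is a signed product measure determined by the strategy. In each of the two sums, $\sum\|\Phi\|\le(2n)^d$.*

*Proof.* Let $i_0$ be the last index of $\pi$. For $i>i_0$, let $u_i$ be the shift the strategy chooses when $\pi$ is extended by $i$. Let $\Delta$ be the signed measure on one bit with $\Delta(0)=1$ and $\Delta(1)=-1$. Replacing $z_i$ by $u_i$ one coordinate at a time gives
$$Q_z^{>i_0}=Q_u^{>i_0}+\sum_{i>i_0}(z_i-u_i)\;Q_u^{(i_0,i)}\otimes\Delta\otimes Q_z^{>i},$$
where $Q_u^{(i_0,i)}$ is the marginal on the coordinates strictly between $i_0$ and $i$. Put $z=z_k$, multiply by $a_kg_\pi(z_k)$ and sum over $k$:
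$$\Lambda_\pi=b(\pi)\,Q_u^{>i_0}+\sum_{i>i_0}Q_u^{(i_0,i)}\otimes\Delta\otimes\Lambda_{\pi,(i,u_i)}.$$
Applying this identity recursively to depth $d$ gives (4). For a $t$-step extension, $\Phi$ has $t$ factors $\Delta$ and its other factors are probability distributions, so $\|\Phi\|=2^t$. There are at most $n^t$ such extensions. ∎

We can now decide whether to discard a branch without knowing its weight.

**Lemma 3.4.** *Suppose $|b(\pi')|\le3\eta$ for every extension $\pi'$ of $\pi$ by fewer than $d$ steps, including $\pi$ itself. Then $\|\Lambda_\pi\|\le4\eta(2n)^d$.*

*Proof.* Apply (4) with the strategy of Lemma 3.2, and use $\|\Lambda_{\pi''}\|\le w(\pi'')\le\eta$. ∎

### 3.2 The Algorithm

The strategy in Lemma 3.2 depends on the unknown network. The algorithm searches for any strategy whose branches pass the test of Lemma 3.4.

> **Algorithm 1: Learning the coefficients**
>
> 1. Compute an estimate $\tilde b(\pi)$ of $b(\pi)$ within $\eta$, for every path of length less than $2d$.
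> 2. Mark a path of length $d$ if $|\tilde b(\pi')|\le2\eta$ for all its extensions $\pi'$ by $0,\dots,d-1$ steps.
> 3. For $t=d-1,\dots,0$, mark a path of length $t$ if for every possible next index some shift leads to a marked path.
> 4. Starting from the empty path, choose a strategy that visits only marked paths.
> 5. Return $\tilde\Lambda=\sum_\pi\tilde b(\pi)\Phi_\pi$, summed over the paths of length less than $d$ that follow this strategy.

**Theorem 3.5 (Theorem 1.3 restated).** *Assume (2). With probability at least $9/10$, Algorithm 1 returns $\tilde\Lambda$ with $\|\tilde\Lambda-\Lambda\|\le\xi$. It also provides a list $\mathcal Z_0\subseteq[0,1]^n$ and a number $W_0\geq 1$ such that*
$$|\tilde\Lambda|+m\delta\le W_0\sum_{z\in\mathcal Z_0}Q_z.\tag{5}$$
*The running time, $|\mathcal Z_0|$ and $W_0$ are at most $(nm|U|/\xi)^{O(d)}$.*

*Proof.* Step 1 needs $c(S)$ within $\eta4^{-d}$ for all $|S|<2d$. By (2) and Hoeffding's inequality, $(n/\xi)^{O(d)}$ samples suffice. Statistical queries of tolerance $(n/\xi)^{-O(d)}$ suffice as well. Assume that all estimates are accurate.

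Apply Lemma 3.2 to the empty path. By Lemma 3.1, every path of length $d$ that follows the resulting strategy is marked. Hence the empty path is marked, and Step 4 can be carried out.

Every marked path of length $d$ satisfies the hypothesis of Lemma 3.4. Applying (4) with the strategy chosen in Step 4 gives
$$\|\tilde\Lambda-\Lambda\|\le\eta(2n)^d+4\eta(2n)^{2d}\le\xi .$$

Finally, $|\Delta|$ is twice the uniform distribution on a bit. So $|\Phi_\pi|\le2^dQ_z$ for a vector $z$ that we can read off. By (2), $|\tilde b(\pi)|\le2^dd\ln(n/\xi)+1$. These vectors, together with $\mathbf 1$, give (5). The total number of paths is $(n|U|)^{O(d)}$. ∎

We can evaluate $\tilde\Lambda(Y)$ for any $Y$ directly from its product form. By (5), we can also sample a Poisson process with any computable intensity $0\le F\le|\tilde\Lambda|$. To do so, sample a process whose intensity is the right side of (5), and keep each point with probability equal to the ratio of the two intensities.

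### 3.3 OR Circuits and Poisson Causes

*Proof of the upper bound in Theorem 1.4.* Here $\mathcal B=\emptyset$, so $\Lambda$ is non-negative on non-empty sets. By Lemma 2.1, $X$ is distributed as the union of the points of a Poisson process on non-empty sets with intensity $\Lambda$.

The generator uses the intensity $\tilde\Lambda_+$ instead. The two intensities differ by at most $\xi$ in norm, so the two processes can be coupled to agree except with probability $\xi$. Take $\xi=\epsilon/100$, $U=A$ and $d=O(|A|\log m)$. ∎

## 4 Learning a Generator

With Bernoulli causes, discarding the negative coefficients can cost an error of order $\tau$. In this section we avoid that error.

Call a quantity *moderate* if it is at most $\exp(\mathrm{poly}(\ell,\tau,\log(nm/\xi)))$. We assume that Algorithm 1 has succeeded, and we set $R=\lceil\log_2(m/\xi)\rceil$. No further samples are used.

### 4.1 Listing the Weight Vectors

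The vectors $\theta_j$ are not identifiable. We can nevertheless compute a list that contains almost all of them, measured by their odds.

**Lemma 4.1.** *In moderate time one can compute a list $\mathcal Z\supseteq\mathcal Z_0$ with the following property. For some set $\mathcal B'\subseteq\mathcal B$ with $\sum_{j\in\mathcal B\setminus\mathcal B'}o_j\le7\xi$, the list contains $\theta_j^r$ for all $j\in\mathcal B'$ and $1\le r\le R$.*

*Proof.* The Bhattacharyya coefficient of two bits with means $x,x'$ is at most $\sqrt{1-(x-x')^2}$. It is multiplicative over coordinates and bounds the overlap of two distributions. Hence
$$\|Q_z\wedge Q_{z'}\|\le e^{-\|z-z'\|_2^2/2}.\tag{6}$$

Choose $\Gamma$ so that $m(W_0|\mathcal Z_0|+mR)e^{-\Gamma/2}=\xi$. Let $\mathcal L_0=\emptyset$, and for $t\ge0$ define
$$\mathcal L_{t+1}=\{\theta\in A^n:\|\theta-z\|_2^2\le\Gamma\text{ for some }z\in\mathcal Z_t\},$$
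$$\mathcal Z_{t+1}=\mathcal Z_0\cup\{\theta^r:\theta\in\mathcal L_{t+1},\ 1\le r\le R\}.$$
A vector of $A^n$ within squared distance $\Gamma$ of $z$ differs from the rounding of $z$ to $A^n$ in at most $4\ell^2\Gamma$ coordinates. So $\mathcal Z=\mathcal Z_R$ can be computed in moderate time.

Let $M_t=\{j\in\mathcal B:\theta_j\notin\mathcal L_t\}$ and $x_t=\sum_{j\in M_t}o_j$. Put $F=\sum_{j\in M_{t+1}}o_jQ_{\theta_j}$. On non-empty sets, the only negative terms of (3) are those with even $r$. Also $F(\emptyset)\le m$. So by (5), pointwise,
$$F\le W_0\sum_{z\in\mathcal Z_0}Q_z+|\Lambda-\tilde\Lambda|+\sum_{j\in\mathcal B}\ \sum_{r\text{ even}}\frac{o_j^r}{r}Q_{\theta_j^r}.$$
Thus $x_{t+1}=\|F\|$ is at most the sum of the overlaps $\|F\wedge\cdot\|$ with the terms on the right. We bound these in four groups.

- Consider the terms from $\mathcal Z_0$ and the terms with $j\notin M_t$ and $r\le R$. Their vectors lie in $\mathcal Z_t$, so they have squared distance more than $\Gamma$ from every vector in $F$. By (6), they contribute at most $\xi$.
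- The term $|\Lambda-\tilde\Lambda|$ has mass at most $\xi$.
- The terms with $r>R$ have mass at most $m2^{-R}\le\xi$.
- The terms with $j\in M_t$ have mass at most $\sum_{j\in M_t}o_j^2\le x_t/2$.

Hence $x_{t+1}\le x_t/2+3\xi$. Since $x_0\le m$, we get $x_R\le7\xi$. Take $\mathcal B'=\mathcal B\setminus M_R$. ∎

Let $\nu=|\mathcal Z|^{-1}\sum_{z\in\mathcal Z}Q_z$.

### 4.2 Signed Poisson Processes

A *configuration* is a finite multiset of non-empty subsets of $[n]$. We multiply signed measures on configurations by convolution under multiset addition, denoted $\star$. The norm is again submultiplicative, and the unit $1$ is the point mass at the empty configuration.

Taking the union of the members of a configuration defines a linear map $\mathsf U$ to measures on sets. It does not increase norms, and it takes $\star$ to $*$.

For a signed measure $F$ on sets, let $[F]$ put mass $F(Y)$ on the configuration $\{Y\}$ for $Y\ne\emptyset$, and mass $F(\emptyset)$ on the empty configuration. Then $\mathsf U[F]=F$. Define
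$$\mathrm{Poi}(F)=\exp\Big([F]-\sum_YF(Y)\cdot 1\Big).$$
This does not depend on $F(\emptyset)$, and $\mathrm{Poi}(F+F')=\mathrm{Poi}(F)\star\mathrm{Poi}(F')$. For $F\ge0$, it is the law of the Poisson process with intensity $F$.

Let $\tilde\Pi=\mathrm{Poi}(\tilde\Lambda)$. Since $\mathsf U\,\mathrm{Poi}(\Lambda)=P$, we have
$$\|\mathsf U\tilde\Pi-P\|\le\|\mathrm{Poi}(\tilde\Lambda-\Lambda)-1\|\le e^{2\xi}-1\le3\xi.\tag{7}$$

Let $\rho$ and $\rho_-$ be the restrictions of $|\tilde\Lambda|$ and $\tilde\Lambda_-$ to non-empty sets. By (3),
$$\|\rho_-\|\le\sum_{j\in\mathcal B}o_j^2+\xi\le\kappa,\qquad\text{where }\kappa=3\tau+1.$$

The next lemma shows that $\tilde\Pi$ becomes nearly non-negative after a correction that does not change the law of the union. The correction is used only in the analysis.

**Lemma 4.2.** *There is a signed measure $G$ on configurations such that:*

1. *$\mathsf UG=0$;*
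2. *$\tilde\Pi+\mathrm{Poi}(\rho)\star G$ is within $12\xi$ in norm of a probability measure;*
3. *$|G|\le W_1\,\mathrm{Poi}(\nu)$ pointwise, for a moderate $W_1$ that the learner can compute.*

*Proof.* Record separately the set of outputs turned on by each activation of each cause. The resulting configuration has the law
$$\Pi=\prod_{j\in\mathcal P}\mathrm{Poi}(\lambda_jQ_{\theta_j})\star\prod_{j\in\mathcal B}\frac{1+o_j[Q_{\theta_j}]}{1+o_j}.$$
Expanding the logarithms and comparing with (3) gives $\Pi=\mathrm{Poi}(\Lambda)\star\exp(Z)$, where
$$Z=\sum_{j\in\mathcal B}\sum_{r\ge2}\frac{(-1)^{r-1}o_j^r}{r}\Big([Q_{\theta_j}]^{\star r}-[Q_{\theta_j^r}]\Big).$$
Every term of $Z$ lies in the kernel of $\mathsf U$ and has norm at most $o_j^r$.

Let $Z'$ consist of the terms with $j\in\mathcal B'$ and $r\le R$. Then $\|Z'\|\le2\kappa$, and $\|Z-Z'\|\le7\xi+m2^{-R}\le8\xi$. The measure
$$\tilde\Pi\star\exp(Z')=\Pi\star\mathrm{Poi}(\tilde\Lambda-\Lambda)\star\exp(Z'-Z)$$
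is therefore within $e^{10\xi}-1\le11\xi$ of $\Pi$.

Next, $\tilde\Pi=\mathrm{Poi}(\rho)\star\exp(H)$, where $H=2\|\rho_-\|\cdot1-2[\rho_-]$ has norm at most $4\kappa$. Let $\exp_J$ denote the exponential series truncated at degree $J$, and set
$$G=\exp_J(H)\star(\exp_J(Z')-1).$$
Since $\mathsf UZ'=0$, the first claim holds. The distance from $G$ to $\exp(H)\star(\exp(Z')-1)$ is at most $2^{1-J}e^{12\kappa}$. This is at most $\xi$ for some $J=O(\kappa+\log(1/\xi))$, which gives the second claim.

For the third claim, let $\Theta=1+[\nu]$. Its powers increase pointwise, and $[Q_z]\le|\mathcal Z|[\nu]$ for $z\in\mathcal Z$. By (5) and Lemma 4.1,
$$|H|\le W\Theta,\qquad |Z'|\le W\Theta^{\star R},\qquad\text{where }W=2\kappa+2W_0|\mathcal Z|+m|\mathcal Z|^R.$$
Hence $|G|\le e^2W^{2J}\Theta^{\star s}$ for $s=J(R+1)$. Since $\mathrm{Poi}(\nu)=e^{-1}\sum_i[\nu]^{\star i}/i!$, we have $\Theta^{\star s}\le e\,2^ss!\,\mathrm{Poi}(\nu)$. So we can take $W_1=e^3W^{2J}2^ss!$. ∎

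### 4.3 Averaging Out the Signs

Let $\gamma\sim\mathrm{Poi}(\rho)$ and $\beta\sim\mathrm{Poi}(\nu)$ be independent. Call their points red and blue, respectively. The configuration $\omega=\gamma+\beta$ has law $\mathrm{Poi}(\mu)$, where $\mu=\rho+\nu$.

The density of $\tilde\Pi$ with respect to $\mathrm{Poi}(\mu)$ is
$$D(\omega)=\exp\Big(\sum_{Y\neq\emptyset}\big(\mu(Y)-\tilde\Lambda(Y)\big)\Big)\prod_{Y\in\omega}\frac{\tilde\Lambda(Y)}{\mu(Y)} .$$
Write $D=C\cdot\mathrm{sgn}$, where $C$ is the exponential factor and $\mathrm{sgn}(\omega)\in[-1,1]$ is the product. Then $1\le C\le e^{2\kappa+1}$. The generator will evaluate only $\mathrm{sgn}$.

Consider the following Markov step from $\omega$:

1. Color each point $Y\in\omega$ blue with probability $\nu(Y)/\mu(Y)$, and red otherwise.
2. Replace the blue points by a sample of $\mathrm{Poi}(\nu)$ conditioned on having the same union.
3. Forget the colors.

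On square-integrable functions of $(\gamma,\beta)$, let $E_1$ be conditional expectation given $\omega$. Let $E_2$ be conditional expectation given $\gamma$ and the union of $\beta$. Both are orthogonal projections. The transition operator of the chain is $K=E_1E_2E_1$, and $\mathrm{Poi}(\mu)$ is stationary.

**Lemma 4.3.** *Let $t=\lceil W_1^2/\xi^2\rceil$ and $D_t=K^tD$. Then $\mathsf U(D_t\cdot\mathrm{Poi}(\mu))=\mathsf U\tilde\Pi$ and $\mathbf E[(D_t)_-]\le13\xi$.*

*Proof.* The operator $K$ is self-adjoint and fixes every function of the union of $\omega$. This gives the first claim.

Let $v(\gamma,\beta)$ be the density of $G$ with respect to $\mathrm{Poi}(\nu)$, evaluated at $\beta$. By Lemma 4.2, $|v|\le W_1$, and $E_2v=0$ because $\mathsf UG=0$. The function $E_1v$ is the density of $\mathrm{Poi}(\rho)\star G$ with respect to $\mathrm{Poi}(\mu)$. Therefore $\mathbf E[(D+E_1v)_-]\le12\xi$. By Jensen's inequality and stationarity,
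$$\mathbf E[(D_t+K^tE_1v)_-]\le12\xi .$$

It remains to bound $K^tE_1v$. Since $E_2v=0$, it equals $Tv$ for $T=K^tE_1(I-E_2)$. Now
$$TT^*=K^t(E_1-K)K^t=K^{2t}(I-K).$$
The spectrum of $K$ lies in $[0,1]$, and on that interval $x^{2t}(1-x)\le1/(2t+1)$. Hence
$$\mathbf E|K^tE_1v|\le W_1/\sqrt{2t+1}\le\xi .\qquad∎$$

### 4.4 The Generator

Let $B=e^{2\kappa+1}$.

> **Algorithm 2: The generator**
>
> Perform $\lceil2B\ln(1/\xi)\rceil$ independent trials. Output the result of the first accepted trial, or $\emptyset$ if there is none. A trial is as follows.
>
> 1. Draw $\omega\sim\mathrm{Poi}(\mu)$.
> 2. Run the chain from $\omega$ for $t$ steps, independently $\lceil B^2/\xi^2\rceil$ times. Let $\bar s$ be the average of $\mathrm{sgn}$ over the endpoints.
> 3. Accept with probability $\max(\bar s,0)$. The result is the union of $\omega$.

**Theorem 4.4 (Theorem 1.2 restated).** *With $\xi=\epsilon/100$, Algorithm 2 can be implemented in moderate time so that its output is within total variation distance $\epsilon$ of the target.*

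*Proof.* First suppose that the chain is simulated exactly. Given $\omega$, the variable $C\bar s$ has mean $D_t(\omega)$ and variance at most $\xi^2$. By Lemma 4.3,
$$\mathbf E\big|C\max(\bar s,0)-D_t(\omega)\big|\le14\xi .$$
Let $F(Y)$ be the probability that a trial is accepted with result $Y$. By Lemma 4.3 and (7), $\|CF-P\|\le17\xi$. So the law of an accepted result is within total variation distance $17\xi$ of $P$. Also, a trial is accepted with probability at least $1/(2B)$, so all trials fail with probability at most $\xi$.

It remains to sample $\mathrm{Poi}(\nu)$ conditioned on its union $Y$. An unconditioned sample is obtained by drawing $s\sim\mathrm{Poisson}(1)$, then uniform $z_1,\dots,z_s\in\mathcal Z$, then $Y_i\sim Q_{z_i}$, and discarding empty sets. Given the union $Y$, the tuple $(s,z_1,\dots,z_s)$ has probability proportional to
$$\frac{Q_{z_1\cdots z_s}(Y)}{s!\,|\mathcal Z|^s}.$$
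Given this tuple and $Y$, the $n$ coordinates are independent, and each can be sampled by enumerating $2^s$ patterns.

We enumerate only the tuples with $s\le s_0$. This can be coupled with the exact procedure unless the latter draws $s>s_0$. In the exact procedure every state is marginally stationary, so this has probability at most $2^{-s_0}$ per step. Let $N_{\rm st}$ be the total number of steps, which is moderate, and take $s_0=\lceil\log_2(N_{\rm st}/\xi)\rceil$. The truncation then costs at most $\xi$, and the enumeration takes moderate time.

The expected running time is moderate. Stopping at $1/\xi$ times this bound costs another $\xi$. Together with the $3\xi$ from Section 2.2, the total error is less than $\epsilon$. ∎

## 5 Statistical Query Lower Bounds

We use the standard counting argument of Blum et al. (1994).

**Lemma 5.1.** *Let $P_1,\dots,P_M$ have pairwise total variation distance more than $1/10$. Suppose that for some distribution $P_0$ and every query $q$,*
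$$\sum_{s=1}^M(\mathbf E_{P_s}q-\mathbf E_{P_0}q)^2\le5 .$$
*Then learning this family to error $1/20$ with tolerance $M^{-1/3}$ requires $\Omega(M^{1/3})$ queries.*

*Proof.* Choose the target uniformly, fix the algorithm's coins, and answer each query with $\mathbf E_{P_0}q$. Each answer is valid for all but $5M^{2/3}$ targets. The final hypothesis is accurate for at most one target. ∎

### 5.1 Unrestricted Weights

*Proof of Theorem 1.1.* We hide a parity in the total input that the causes send to $k$ blocks of outputs.

**The networks.** Let $k$ be a large even integer. Let $\mathcal V\subseteq\{0,1\}^k$ consist of the vectors of Hamming weight one or two, and let
$$p(x)=k^{-14}\exp\big(-(x-k^3)^2/k^4\big).$$
Fix $s\in\{0,1\}^k$. For each $v\in\mathcal V$ and $a\in\{1,\dots,2k^3\}$, create causes with prior $p(a)$ and *jump* $av$. Their number is $k^{22}$ if $s\cdot v$ is even, and $k^{22}(1+(-1)^a)$ if $s\cdot v$ is odd. There are at most $4k^{27}$ causes, so $\sum p_j^2\le1$.

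Let $y\in\mathbb Z^k$ be the sum of the jumps of the active causes, and let $\mu_s$ be its law. The entries of $y$ lie between $0$ and $V=8k^{30}$.

The outputs form $k$ blocks of $kV^2$ outputs each. A cause with jump $av$ has failure probability $e^{-av_i/V}$ on block $i$. The resolution is $3V$, and $n,m,\ell\le\mathrm{poly}(k)$.

Given $y$, the outputs are independent, and those in block $i$ are $0$ with probability $e^{-y_i/V}$. So the output distribution $P_s$ is the image of $\mu_s$ under a channel that does not depend on $s$. By Hoeffding's inequality, $y$ can be decoded from the outputs with probability $1-o(1)$.

**The characteristic function.** Let $\phi_s(t)=\mathbf E_{\mu_s}e^{\mathrm i\,t\cdot y}$, with $t$ taken modulo $2\pi$. Let $\mathcal C=\{t:\|t\|_\infty\le1/(2k^2)\}$. We prove three facts.

*(a) $\phi_s(t+\pi s)=\phi_s(t)$.* This holds because every jump present has an even inner product with $s$.

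*(b) If $t\in\mathcal C$, then $|\phi_s(t)-\phi_0(t)|=O(k^{24}e^{-k^2})$.* For $|u|\le k^{-2}$, let
$$f_u(x)=\log\big(1+p(x)(e^{\mathrm i xu}-1)\big).$$
This function is analytic on the strip $|\mathrm{Im}\,x|\le k^2$, where it is $O(p(\mathrm{Re}\,x))$. Shifting the contour gives $\big|\int f_u(x)e^{-\mathrm i\pi jx}dx\big|=O(e^{-\pi|j|k^2})$ for integers $j$.

By Poisson summation, $\sum_{a\in\mathbb Z}(-1)^af_u(a)$ is the sum of these integrals over odd $j$. The terms with $a\notin[1,2k^3]$ contribute $O(e^{-k^2})$. Hence
$$g(u):=\sum_{a=1}^{2k^3}(-1)^af_u(a)=O(e^{-k^2}).$$
The claim follows from $\phi_s(t)=\phi_0(t)\exp\big(k^{22}\sum_{v:\,s\cdot v\text{ odd}}g(t\cdot v)\big)$.

*(c) If $t\notin\mathcal C\cup(\mathcal C+\pi s)$, then $|\phi_s(t)|\le e^{-k^2}$.* Let $\langle u\rangle$ be the distance from $u$ to $2\pi\mathbb Z$. For $p\le1/2$ we have $|1+p(e^{\mathrm iu}-1)|\le e^{-\Omega(p\langle u\rangle^2)}$. For $a\in\{k^3,k^3+1,k^3+2\}$ we have $k^{22}p(a)\ge k^8/2$.

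Suppose $|\phi_s(t)|>e^{-k^2}$. Then $\langle a\,t\cdot v\rangle=O(k^{-3})$ for each of these three values of $a$ for which the jump $av$ is present. Taking differences gives $\langle t\cdot v\rangle=O(k^{-3})$ when $s\cdot v$ is even, and $\langle2t\cdot v\rangle=O(k^{-3})$ when it is odd.

The vectors of weight one show that $t_i$ is near $0$ if $s_i=0$, and near $0$ or $\pi$ if $s_i=1$. The vectors of weight two show that all $i$ with $s_i=1$ make the same choice. So $t$ is within $O(k^{-3})$ of $0$ or of $\pi s$, which proves (c).

**The hidden parity.** For $s\neq0$, these facts give, for every $t$,
$$|\phi_s(t)-\phi_0(t)-\phi_0(t+\pi s)|=O(k^{24}e^{-k^2}).$$
On $\mathcal C$ this follows from (b), together with (c) applied to $\phi_0$. On $\mathcal C+\pi s$ it then follows from (a). Elsewhere, (c) bounds all three terms.

Let $\chi_s(y)=(-1)^{s\cdot y}$. Fourier inversion, followed by summation over the $(V+1)^k$ possible values of $y$, gives
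$$\|\mu_s-(1+\chi_s)\mu_0\|\le e^{-k^2/2}.$$

By (c), $|\mathbf E_{\mu_0}[\chi_s\chi_{s'}]|\le e^{-k^2}$ for $s\ne s'$. So the Gram matrix of the functions $\chi_s$ has operator norm at most $2$. For a query $q$, put $\bar q(y)=\mathbf E[q(X)\mid y]$. Then $\sum_s\mathbf E_{\mu_0}[\bar q\chi_s]^2\le2$, and therefore
$$\sum_{s\ne0}(\mathbf E_{P_s}q-\mathbf E_{P_0}q)^2\le5 .$$

Finally, let $s,s'$ be distinct and non-zero. Then $\chi_s=1$ almost surely under $\mu_s$, while $|\mathbf E_{\mu_{s'}}\chi_s|\le e^{-k^2}$ by (c). Since $y$ is decodable, $P_s$ and $P_{s'}$ are at total variation distance at least $1/2-o(1)$. Lemma 5.1 applies with $M=2^k-1$. ∎

### 5.2 Three Weight Values

This construction adapts the familiar encoding of a parity as a mixture of subcubes (Feldman, O'Donnell and Servedio, 2008; Chen and Moitra, 2019).

*Proof of the lower bound in Theorem 1.4.* Let $t=\lfloor\log_2m\rfloor$, which we may assume is at least $8$. Fix $T\subseteq[n]$ of size $t$. For each subset of $T$ of even size, create a Poisson cause with mean $2^{1-t}$. Its failure probabilities are $0$ on that subset, $1$ on the rest of $T$, and $1/2$ outside $T$. Call the resulting distribution $P_T$. Let $P_0$ come from a single Poisson cause with mean $1$ and all failure probabilities $1/2$.

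Condition on the total number $r$ of activations, which is $\mathrm{Poisson}(1)$ in both networks. Write $P_{T,r}$ and $P_{0,r}$ for the conditional laws. They agree for $r=0$. For $r\ge1$, their difference has transform $(2^r-1)2^{-r|S|}$ if $S\supseteq T$, and $0$ otherwise. Hence
$$P_{T,r}-P_{0,r}=(2^r-1)2^{-rt}\,\Delta^{\otimes T}\otimes Q_{2^{-r}\mathbf 1}^{[n]\setminus T}.$$

For distinct $T$, the densities of these differences with respect to $P_{0,r}$ are orthogonal. Their squared norms are at most $4^r2^{-(r-1)t}\le4$. Bessel's inequality for each $r$, followed by Jensen's inequality, gives
$$\sum_T(\mathbf E_{P_T}q-\mathbf E_{P_0}q)^2\le4 .$$

For $T\ne T'$ we have $\|P_{T,1}-P_{T',1}\|=1$. For $r\ge2$ we have $\|P_{T,r}-P_{0,r}\|\le4\cdot2^{-t}$. So $\|P_T-P_{T'}\|\ge1/e-8\cdot2^{-t}>1/5$. Lemma 5.1 applies with $M=\binom nt=n^{\Omega(\log m)}$. ∎

## 6 Conclusions

We showed that neither identifiability nor bounded fan-in is needed to learn a noisy-OR distribution in quasi-polynomial time, provided there are few weight values and the noisy causes are not too frequent. With unrestricted weights, the problem is exponentially hard for statistical query algorithms. Our generator is not itself a noisy-OR network, and we have not tried to optimize the polynomial in the exponent.

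Several questions remain open.

1. Can the dependence on $\tau$ be removed from Theorem 1.2? Theorem 1.3 already determines the distribution for every $\tau$, so the remaining obstacle is sampling.
2. Is polynomial time possible for constant $\ell$ with only Bernoulli causes, or for OR circuits? Our quasi-polynomial lower bound uses Poisson causes.
3. Does Theorem 1.1 extend to all efficient algorithms under a standard cryptographic assumption?
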